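# The $S$-labeling problem on bipartite graphs: LP rounding, integrality gap and hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $S$-labeling problem, also known as min sum vertex cover, asks for a numbering of the nodes of a graph that minimizes the sum, over all edges, of the smaller number at the edge. Sinnl found that the LP-relaxation of his formulation was exact on all the caterpillars and random bipartite graphs he tested. He asked whether this holds in general, and whether the bipartite case is solvable in polynomial time.

We show that on bipartite graphs the relaxation equals a convex program over the load profiles of edge orientations. From this we obtain a deterministic algorithm whose cost is at most $22/15<1.467$ times the LP value. The best previous ratio for this class was $16/9$, which is the integrality gap on general graphs. We also show that the gap on bipartite graphs is at least $4-2\sqrt2>1.171$, and that there is no gap on caterpillars. Finally, the bipartite case is NP-hard. Under the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, it has no polynomial-time approximation scheme, even for bounded degree.

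## 1. Introduction and motivation

Bipartiteness makes many covering problems easy, because their natural relaxations become integral. We study how much of this survives when the objective is the total time that the edges wait to be covered.

**Definition 1 (The $S$-labeling problem).** Let $G=(V,E)$ be a graph with $n$ nodes and $m$ edges. A *labeling* is a bijection $\phi:V\to\{1,\dots,n\}$, and its cost is $SL_\phi(G)=\sum_{\{u,v\}\in E}\min\{\phi(u),\phi(v)\}$. The task is to find a labeling of minimum cost $SL^*(G)$.

The problem was studied under this name by Vialette [14] and by Fertin, Rusu and Vialette [5], who give polynomial-time algorithms for caterpillars and split graphs. Under the name *min sum vertex cover*, Feige, Lovász and Tetali [4] obtained a $2$-approximation from a time-indexed linear program (LP). Bansal, Batra, Farhadi and Tetali [1] improved the ratio to $16/9$ and proved that this is the integrality gap of that LP. Stanković [13] showed that a ratio below $1.0748$ is Unique-Games-hard.

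To our knowledge, no ratio below $16/9$ was known for bipartite graphs of arbitrary degree. For maximum degree $\Delta$, Biniaz et al. [2] obtain a ratio $R_\Delta\le(\sqrt\Delta+1)/2$, with $R_3=4/3$ and $R_4=3/2$.

Sinnl [11] studied two Mixed-Integer Programming formulations, whose relaxations have the same value $z_{LP}(G)$ as the LP of [1, 4]. He proved that there is no gap for paths, cycles and perfect $n$-ary trees. His experiments suggested the same for caterpillars and bipartite graphs, and he left the complexity of the bipartite case open. Literal exactness cannot hold for all bipartite graphs, since two of his grids and one of his lobsters have a gap. These gaps are at most $1/2$ in absolute value, however, so they leave open whether the relaxation is essentially exact on this class.

**Contribution and paper outline.** Our main result is the following.

**Theorem 1.** *For every bipartite graph $G$, a labeling of cost at most $\frac{22}{15}z_{LP}(G)$ can be computed in deterministic polynomial time. Moreover,*
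$$4-2\sqrt2\ \le\ \sup_{G\text{ bipartite}}\frac{SL^*(G)}{z_{LP}(G)}\ \le\ \frac{22}{15}.$$

In Section 2 we show that an LP solution on a bipartite graph decomposes into a monotone family of orientations. The cost of an orientation is a convex function of its load profile, so averaging alone does not show that any member of the family is cheap. In Section 3 we overcome this by combining *two* members, one for each side of the graph. Section 4 proves exactness for caterpillars and the lower bound of Theorem 1. Section 5 contains the hardness results, and Section 6 concludes.

## 2. The LP-relaxation and load profiles

The relaxation of Sinnl's formulation (F2) is
$$
\begin{aligned}
z_{LP}(G)=\min\ &\sum_{e\in E}\sum_{k=1}^n k\,d_e^k\\
&\sum_{v}x_v^k=1\ \ \forall k,\qquad \sum_k x_v^k=1\ \ \forall v,\qquad \sum_k d_e^k=1\ \ \forall e,\\
&d_e^k\le x_u^k+x_v^k\ \ \forall k,\ \forall e=\{u,v\},\qquad x,d\ge0 .
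\end{aligned}
$$

**Definition 2.** An *orientation* $\sigma$ assigns each edge $e$ to one of its end-nodes $\sigma(e)$. The *load* $\ell_\sigma(v)$ is the number of edges assigned to $v$. The *profile* of $\sigma$ is the vector $p^\sigma$ with $p^\sigma_j=|\{v:\ell_\sigma(v)\ge j\}|$ for $j\ge1$. We write $P(G)$ for the convex hull of all profiles.

Every $p\in P(G)$ is non-increasing and has sum $m$. Let
$$\psi(s)=\int_0^s\lceil t\rceil\,dt,\qquad \Psi(p)=\sum_j\psi(p_j).$$
The function $\psi$ is convex, and it interpolates $s(s+1)/2$ linearly between consecutive integers. Hence, with the Euclidean norm,
$$\Psi(p)\ge\tfrac12\big(\|p\|^2+m\big)\quad\text{for }p\in P(G),\text{ with equality if $p$ is integral.}\tag{1}$$
Writing a min-sum objective as a squared norm is a familiar device in scheduling [3, 12].

**Lemma 2.** *For every graph, $SL^*(G)=\min_\sigma\Psi(p^\sigma)$.*

*Proof.* We have $SL_\phi(G)=\min_\sigma\sum_v\phi(v)\ell_\sigma(v)$. For fixed $\sigma$,
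$$\sum_v\phi(v)\ell_\sigma(v)=\sum_j\ \sum_{v:\,\ell_\sigma(v)\ge j}\phi(v)\ \ge\ \sum_j\psi(p_j^\sigma).$$
Equality holds if $\phi$ sorts the nodes by non-increasing load. ∎

Now let $G$ be bipartite with sides $L$ and $R$, and let $(x,d)$ be feasible. Put $X_w(k)=\sum_{l\le k}x_w^l$. For $\theta\in(0,1)$, $u\in L$ and $v\in R$, define
$$\tau_u(\theta)=\min\{k:X_u(k)>\theta\},\qquad \tau_v(\theta)=\min\{k:X_v(k)>1-\theta\}.$$
This is the classical rounding of bipartite vertex cover by opposite thresholds, applied to all prefixes at once.

Let $\sigma_\theta$ assign the edge $\{u,v\}$ to $u\in L$ if $\tau_u(\theta)\le\tau_v(\theta)$, and to $v$ otherwise. We write $\ell_\theta$ for its loads, and $\bar p=\mathbb E\,p^{\sigma_\theta}$ for the mean profile under uniform $\theta$.

**Lemma 3.** *As $\theta$ increases, each edge changes its assigned end-node at most once, and only from $L$ to $R$. Moreover, $\Psi(\bar p)$ is at most the objective value of $(x,d)$.*

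*Proof.* The first claim holds because $\tau_u$ is non-decreasing for $u\in L$ and $\tau_v$ is non-increasing for $v\in R$.

For an edge $e=\{u,v\}$ and $0\le k<n$,
$$\Pr[\min\{\tau_u,\tau_v\}>k]=\max\{0,\,1-X_u(k)-X_v(k)\}\le\sum_{l>k}d_e^l .$$
Summing over $k$ and $e$ shows that the objective value is at least
$$\mathbb E\sum_w\tau_w\,\ell_\theta(w)=\sum_j\sum_k k\,c_{jk},\qquad\text{where } c_{jk}=\sum_w\Pr[\tau_w=k,\ \ell_\theta(w)\ge j].$$
Here $c_{jk}\le\sum_w x_w^k=1$ and $\sum_kc_{jk}=\bar p_j$. Therefore $\sum_kk\,c_{jk}\ge\psi(\bar p_j)$. ∎

**Theorem 4.** *If $G$ is bipartite, then $z_{LP}(G)=\min_{p\in P(G)}\Psi(p)$.*

*Proof.* Lemma 3 gives "$\ge$". For the converse, let $p=\sum_\sigma\lambda_\sigma p^\sigma$ be a convex combination. Take an interval of length $\lambda_\sigma$ for each pair $(\sigma,v)$, and place these intervals consecutively on $[0,n]$ by non-increasing $\ell_\sigma(v)$.

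Let $x_v^k$ be the total length within $[k-1,k]$ of the intervals $(\sigma,v)$. Let $d_e^k$ be the total length there of the intervals $(\sigma,\sigma(e))$. This solution is feasible. The intervals with load at least $j$ fill exactly $[0,p_j]$, so its value is $\Psi(p)$. ∎

**Example 1.** The $3\times3$ grid has the profiles $(4,4,4,0)$ and $(5,5,1,1)$. Weights $2/3$ and $1/3$ give $p=(13/3,13/3,3,1/3)$ with $\Psi(p)=89/3$. This is the LP value $29.67$ reported in [11].

## 3. A rounding algorithm for bipartite graphs

The numbers $X_u(k)$ for $u\in L$ and $1-X_v(k)$ for $v\in R$ cut $(0,1)$ into at most $n^2$ open intervals. On each of them $\sigma_\theta$ is constant. Let $\Theta$ contain one point from each interval.

> **Algorithm 1** (two-threshold rounding)
>
> 1. Compute an optimal LP solution and the orientations $\sigma_\theta$, $\theta\in\Theta$.
> 2. For all $\alpha\le\beta$ in $\Theta$, give each $u\in L$ the key $\ell_\alpha(u)$ and each $v\in R$ the key $\ell_\beta(v)$. Let $\phi_{\alpha\beta}$ sort the nodes by non-increasing key, breaking ties in a fixed way.
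> 3. Return the cheapest labeling $\phi_{\alpha\beta}$.

The algorithm is deterministic and runs in polynomial time. We first bound the cost for a fixed pair $(\alpha,\beta)$, and then average over a suitable distribution.

### 3.1 The cost for a fixed pair of thresholds

Let $A_j^\theta=\{u\in L:\ell_\theta(u)\ge j\}$ and $B_j^\theta=\{v\in R:\ell_\theta(v)\ge j\}$. For $\alpha\le\beta$, Lemma 3 gives $A_j^\beta\subseteq A_j^\alpha$ and $B_j^\alpha\subseteq B_j^\beta$. Define
$$Q_j=\big(|A_j^\alpha|+|B_j^\beta|\big)^2-|A_j^\alpha\setminus A_j^\beta|^2-|B_j^\beta\setminus B_j^\alpha|^2 ,$$
and let $f$ be the number of edges on which $\sigma_\alpha$ and $\sigma_\beta$ differ.

**Lemma 5.** $\ 2\,SL_{\phi_{\alpha\beta}}(G)\le m+f+\sum_jQ_j$.

*Proof.* Write $w\prec z$ if $w$ has the smaller label. Let $U(w)$ be the number of edges with both end-nodes after $w$. The cost of the labeling is $m+\sum_wU(w)$.

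Every orientation assigns the edges counted by $U(w)$ to nodes after $w$. We use a different orientation for each side:
$$U(w)\le\sum_{z\succ w}\ell_\beta(z)\ \ \text{ for } w\in L,\qquad U(w)\le\sum_{z\succ w}\ell_\alpha(z)\ \ \text{ for } w\in R.$$
Each pair $w\prec z$ contributes one term to these sums.

* *The nodes are on opposite sides.* The term is the key of $z$, which is the smaller of the two keys. These terms add up to $\sum_j|A_j^\alpha||B_j^\beta|$.
* *Both nodes are in $L$.* The term is $\ell_\beta(z)$, and $\ell_\beta(z)\le\ell_\alpha(z)\le\ell_\alpha(w)$. So for each $j\le\ell_\beta(z)$, the pair $\{w,z\}$ lies in $A_j^\alpha$ and meets $A_j^\beta$. Counting such pairs bounds the total by
$$\tfrac12\sum_j\big(|A_j^\alpha|^2-|A_j^\alpha\setminus A_j^\beta|^2-|A_j^\beta|\big).$$
* *Both nodes are in $R$.* In the same way, the total is at most
$$\tfrac12\sum_j\big(|B_j^\beta|^2-|B_j^\beta\setminus B_j^\alpha|^2-|B_j^\alpha|\big).$$

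Finally, $\sum_j(|A_j^\beta|+|B_j^\alpha|)$ counts the edges assigned to $L$ by $\sigma_\beta$ or to $R$ by $\sigma_\alpha$. These are exactly the $m-f$ edges on which the two orientations agree. Adding the three bounds proves the lemma. ∎

### 3.2 Averaging over the thresholds

Draw $\theta_1,\theta_2$ independently and uniformly from $(0,1)$, and set
$$(\alpha,\beta)=\begin{cases}\big(\min\{\theta_1,\theta_2\},\ \max\{\theta_1,\theta_2\}\big)&\text{with probability }2/3,\\[2pt] \big(\frac{\theta_1+\theta_2}2,\ \frac{\theta_1+\theta_2}2\big)&\text{with probability }1/3.\end{cases}$$
This distribution is invariant under $(\alpha,\beta)\mapsto(1-\beta,1-\alpha)$.

**Lemma 6.** *For all $s,t\in[0,1]$:*

1. $\Pr[\alpha<s,\ \beta<t]\le\frac43st$ *if* $s\le t$;
2. $\Pr[\alpha<s,\ \beta>1-t]\le\frac85st$;
3. $\Pr[\alpha<s<\beta]\le\frac13$.

*Proof.* The mean of $\theta_1$ and $\theta_2$ is below $s$ with probability at most $2s^2$, with equality for $s\le1/2$. So the probability in (1) is at most $\frac23(2st-s^2)+\frac23s^2=\frac43st$. The probability in (3) is $\frac43s(1-s)\le\frac13$. We also obtain
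$$\Pr[\alpha<s]=\tfrac43s,\qquad\Pr[\beta<s]=\tfrac43s^2\qquad\text{for }s\le\tfrac12 .$$

Let $\pi$ be the probability in (2). If $s+t\le1$, then $\pi=\frac43st$. Otherwise the events $\alpha\ge s$ and $\beta\le1-t$ are disjoint, so
$$\pi=\Pr[\alpha<s]-\Pr[\beta\le1-t].$$
By symmetry we may assume $s\le t$, and then $c:=1-t<1/2$.

* If $s\le1/2$, then $\pi=\frac43(s-c^2)$, and the claim is equivalent to $s(6c-1)\le5c^2$. This is clear for $c\le1/6$. For $c>1/6$ it follows from $s\le1/2$ and $10c^2-6c+1>0$.
* If $s>1/2$, then $\pi=1-\frac43(1-s)^2-\frac43(1-t)^2$, and
$$\tfrac85st-\pi=\tfrac1{15}\big[(4s+4t-5)^2+4(s-t)^2\big]\ge0 .\qquad∎$$

**Theorem 7.** *Algorithm 1 returns a labeling of cost at most $\frac{22}{15}z_{LP}(G)$.*

*Proof.* For random $(\alpha,\beta)$, the labeling $\phi_{\alpha\beta}$ is almost surely among those the algorithm examines. It therefore suffices to bound its expected cost.

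Fix $j$, and let $y_w=\Pr[\ell_\theta(w)\ge j]$ for uniform $\theta$. Put $a=\sum_{u\in L}y_u$ and $b=\sum_{v\in R}y_v$, so that $a+b=\bar p_j$. By Lemma 3, for all but finitely many $\theta$,
$$u\in A_j^\theta\iff\theta<y_u,\qquad v\in B_j^\theta\iff\theta>1-y_v .$$

We read $Q_j$ as a number of ordered pairs of nodes, where the two nodes may coincide.

* A pair $(u,u')\in L\times L$ is counted when $\alpha<\min\{y_u,y_{u'}\}$ and $\beta<\max\{y_u,y_{u'}\}$. By Lemma 6(1), this has probability at most $\frac43y_uy_{u'}$. Pairs in $R\times R$ are symmetric.
* For $u\in L$ and $v\in R$, both $(u,v)$ and $(v,u)$ are counted when $\alpha<y_u$ and $\beta>1-y_v$. By Lemma 6(2), this has probability at most $\frac85y_uy_v$.

Consequently,
$$\mathbb E\,Q_j\le\tfrac43(a^2+b^2)+\tfrac{16}5ab=\tfrac{22}{15}(a+b)^2-\tfrac2{15}(a-b)^2\le\tfrac{22}{15}\,\bar p_j^{\,2}.$$
Each edge switches at no more than one value of $\theta$, so Lemma 6(3) gives $\mathbb E f\le m/3$. Lemma 5, inequality (1) and Lemma 3 now yield
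$$\mathbb E\,SL_{\phi_{\alpha\beta}}(G)\le\tfrac12\big(\tfrac43m+\tfrac{22}{15}\|\bar p\|^2\big)\le\tfrac{22}{15}\Psi(\bar p)\le\tfrac{22}{15}z_{LP}(G).\qquad∎$$

## 4. Analyzing the relaxation for special classes of graphs

### 4.1 Caterpillars

A caterpillar is a tree whose non-leaf nodes form a path, called the *spine*. For an orientation $\sigma$ of any graph, let
$$h_j(\sigma)=p_1^\sigma+\dots+p_j^\sigma=\sum_v\min\{\ell_\sigma(v),j\}.$$
By Karamata's inequality, $\Psi(p')\le\Psi(p)$ whenever $p,p'\in P(G)$ and no prefix sum of $p'$ exceeds the corresponding prefix sum of $p$.

Moving an edge from a leaf to its neighbor increases no $h_j$. When minimizing $h_j$ or $\Psi$, we may therefore assume that pendant edges are assigned away from their leaves.

**Theorem 8.** *If $G$ is a caterpillar, then $z_{LP}(G)=SL^*(G)$.*

*Proof.* The case $n\le2$ is trivial. Otherwise we construct one orientation $\sigma^*$ that minimizes every $h_j$. Its profile then minimizes $\Psi$ over $P(G)$, and the claim follows from Lemma 2 and Theorem 4.

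Let the *weight* $w(v)$ of a spine node be its number of adjacent leaves. Call $v$ a *peak* if it has two spine neighbors and both have weight at most $w(v)$. Let $I$ be a largest set of pairwise non-adjacent peaks. Adjacent peaks have equal weight. Hence, for each $i$, the nodes of weight $i$ in $I$ form a largest independent set among the peaks of weight $i$. Let $\iota_i$ be their number.

The orientation $\sigma^*$ assigns pendant edges to the spine and gives each node of $I$ both of its spine edges. It assigns every remaining spine edge to an end-node of largest weight.

Fix $j$, and let $F_j$ be the set of spine edges whose end-nodes both have weight below $j$. Consider any orientation $\sigma$ that assigns pendant edges to the spine, and disregard the spine edges outside $F_j$. A node $v$ of weight below $j$ that receives $k\le2$ edges of $F_j$ contributes $w(v)+k$ to $h_j$. The only exception is the case $w(v)=j-1$, $k=2$, where it contributes one less. The exceptional nodes are pairwise non-adjacent peaks of weight $j-1$, so
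$$h_j(\sigma)\ge\sum_{v\text{ on the spine}}\min\{w(v),j\}+|F_j|-\iota_{j-1}.$$

In $\sigma^*$, every spine edge goes to an end-node of largest weight, so the spine edges outside $F_j$ add nothing to $h_j$. All nodes of $I$ of weight $j-1$ are exceptional. Thus $\sigma^*$ attains the bound. ∎

### 4.2 Blown-up paths

Our lower bound spreads the cost evenly over many scales, as does the construction from cliques in [1]. Here consecutive scales are joined along a path.

**Theorem 9.** *For every $\varepsilon>0$ there are arbitrarily large bipartite graphs with $SL^*(G)\ge(4-2\sqrt2-\varepsilon)\,z_{LP}(G)$.*

*Proof.* Let $q=1+\sqrt2$. Then $(q-1)^2=2$, $\frac{q+1}{q-1}=q$ and $1+q<q^2$. Fix $k$, and let $N\to\infty$.

Take node classes $C_0,\dots,C_k$ with $|C_i|=\lceil Nq^i\rceil$. For $0\le j<k$, join each pair in $C_j\times C_{j+1}$ independently with probability $q^{-3j-1}$, and call these edges *bundle $j$*. The resulting graph $G$ is bipartite. Let $K$ be the weighted graph containing all these pairs, with their probabilities as weights. Bundle $j$ has weight $N^2q^{-j}+O(N)$ in $K$.

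By Hoeffding's inequality and a union bound, we can fix an outcome with two properties. All degrees are within $o(N)$ of their expectations, and all node sets span their expected number of edges up to $o(N^2)$. The cost of a labeling is the sum, over $0\le t<n$, of the number of edges spanned by the labels above $t$. Hence $SL^*(G)=SL^*(K)+o(N^3)$.

*The LP value.* Let $p$ be the mean profile of the two orientations that assign all edges to one side. Then
$$\|p\|^2=\tfrac14\sum_{u,v\in V}\min\{\deg u,\deg v\}.$$
The degrees in $C_i$ are at most $N(1+q)q^{-2i}+o(N)$, and $\Psi(p)=\frac12\|p\|^2+O(N^2)$. By Theorem 4,
$$\frac{z_{LP}(G)}{N^3}\le\frac{1+q}8\sum_{i,j=0}^kq^{-|i-j|}+o(1)\le\frac{(k+1)\,q\,(1+q)}8+o(1).\tag2$$

*Classes can be kept together.* For a labeling of $K$, let $c_{ij}$ be the probability that $w$ precedes both $u$ and $v$, where $w\in C_i$, $u\in C_j$ and $v\in C_{j+1}$ are independent and uniform. The cost of the labeling is
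$$N^3\sum_{i,j}q^{i-j}c_{ij}+O(N^2).$$
Choose independently a uniform representative of each class, and relabel class by class in the order of the representatives.

For $i\notin\{j,j+1\}$, this preserves $c_{ij}$ in expectation. For $i=j$, the symmetry of $w$ and $u$ shows that the old value is $\frac12\Pr[w\prec v\text{ or }u\prec v]+O(1/N)$. The expected new value is $\frac12\Pr[u\prec v]+O(1/N)$, where $\prec$ is the old order. So $c_{jj}$ grows in expectation by at most $O(1/N)$. The case $i=j+1$ is symmetric. Up to $O(N^2)$, we may therefore assume that every class receives consecutive labels.

*The order of the classes.* Divide costs by $N^3$ and ignore $o(1)$ terms. Class $i$ now has length $q^i$, and bundle $j$ has weight $q^{-j}$. A bundle is assigned to its earlier class and pays its weight times the midpoint of that class.

For a fixed assignment, an exchange argument shows that the best order is by non-increasing ratio of assigned weight to length. If class $i$ receives any weight, its ratio lies in $[q^{-2i},(1+q)q^{-2i}]$. Since $1+q<q^2$, these classes come in the order of their indices.

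It therefore suffices to consider orders that postpone a set $Z$ of classes, no two of them consecutive, and take the other classes by increasing index. Bundle $j$ then pays
$$q^{-j}\Big(\sum_{i<j,\ i\notin Z}q^i+\tfrac12q^{j'}\Big),$$
where $j'=j+1$ if $j\in Z$ and $j'=j$ otherwise. For $Z=\emptyset$ the total is
$$\sum_{j=0}^{k-1}\Big(\frac{1-q^{-j}}{q-1}+\frac12\Big)\ge\frac{kq}2-\frac q{(q-1)^2}=\frac{(k-1)q}2 .$$
Each $j\in Z$ with $j<k$ adds to this total the amount
$$\frac{q-1}2-\sum_{i=j+1}^{k-1}q^{j-i}>\frac{q-1}2-\frac1{q-1}=0,$$
and $k\in Z$ has no effect. Thus $SL^*(G)/N^3\ge(k-1)q/2-o(1)$.

Together with (2), the ratio $SL^*(G)/z_{LP}(G)$ is at least $\frac{k-1}{k+1}\cdot\frac4{1+q}-o(1)$. Since $\frac4{1+q}=4-2\sqrt2$, the claim follows. ∎

Theorems 7 and 9 together prove Theorem 1.

## 5. Complexity of the bipartite case

We reduce from bisection problems. Like the hardness proof for bipartite partial vertex cover in [8], the reduction uses an incidence graph. We add stars so that the squared norm in (1) penalizes both cut edges and imbalance.

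Write $\operatorname{cut}(U)$ for the number of edges leaving a node set $U$. A *bisection* is a set containing half of the nodes.

**Lemma 10.** *Let $H$ be a loopless $r$-regular multigraph on $N$ nodes, where $r\ge4$ and $N$ are even. In time polynomial in $rN$, one can construct a bipartite graph $G$ of maximum degree at most $r$ and a number $C=O(r^5N^2)$ such that $\Gamma=2SL^*(G)-C$ has the following properties.*

1. *If $H$ has a bisection that cuts $c$ edges, then $\Gamma\le rNc+c^2/2$.*
2. *There are $U\subseteq V(H)$ and an integer $\nu\ge0$ with*
$$\Gamma\ge rN\big(\operatorname{cut}(U)+\nu\big)+\tfrac12\Big(\max\big\{0,\ (r-2)\big||U|-\tfrac N2\big|-\nu\big\}\Big)^2 .$$

*Proof.* Subdivide each edge $e$ of $H$ by a node, also called $e$, and attach $r/2-1$ leaves to this node. Call the result the *core*, and call its non-pendant edges *half-edges*. As in Section 4.1, pendant edges are always assigned away from their leaves.

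Let $t$ be the mean profile of two orientations of the core. The first assigns all half-edges to the nodes of $H$, and the second assigns them all to the subdividing nodes. For $1\le j\le r$,
$$t_j=\frac N2+\begin{cases}rN/2&\text{if }j<r/2,\\ rN/4&\text{if }j\in\{r/2,\ r/2+1\},\\ 0&\text{if }j>r/2+1.\end{cases}$$

Let $a_j=r+1-j$ and $b_j=rNa_j-t_j$, and put $b_{r+1}=0$. The $b_j$ are integers, and they are non-increasing because $0\le t_j\le rN$. The graph $G$ consists of the core and, for each $j\le r$, of $b_j-b_{j+1}$ disjoint stars $K_{1,j}$. The stars together have profile $b$.

Put $C=|E(G)|+r^2N^2\|a\|^2$. By Lemma 2 and (1), $\Gamma$ is the minimum of
$$2rN\langle a,p-t\rangle+\|p-t\|^2$$
over the profiles $p$ of the core.

Fix an orientation of the core. Let $k_v$ and $k_e$ be the numbers of half-edges assigned to $v\in V(H)$ and to $e\in E(H)$. A node of load $\ell$ contributes $\ell(2r+1-\ell)$ to $2\langle a,p\rangle$. For $v$ this is $(r+1)k_v+k_v(r-k_v)$. For $e$ it is a constant plus $(r+1)k_e+k_e(2-k_e)$.

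Since $\sum_vk_v+\sum_ek_e=rN$, the quantity $2\langle a,p\rangle$ is a constant plus
$$\Pi=\sum_vk_v(r-k_v)+\sum_ek_e(2-k_e).$$
Both orientations defining $t$ have $\Pi=0$, so $2\langle a,p-t\rangle=\Pi$. Hence
$$\Gamma=\min\big(rN\,\Pi+\|p-t\|^2\big).$$

*Part (1).* Set $k_v=r$ on the bisection and $k_v=0$ elsewhere. Then $\Pi=c$. The vector $p-t$ has the entries $c/2$ and $-c/2$ in positions $r/2$ and $r/2+1$, and zeros elsewhere.

*Part (2).* Take an optimal orientation, and let
$$U=\{v:k_v>r/2\},\qquad \nu=\sum_v\min\{k_v,r-k_v\}.$$
Reassigning $\nu$ half-edges makes $k_v=r$ on $U$ and $k_v=0$ elsewhere. After this change, every cut edge has $k_e=1$. So before the change, $\operatorname{cut}(U)\le|\{e:k_e=1\}|+\nu$. Since $\sum_vk_v(r-k_v)\ge r\nu/2\ge2\nu$, we get $\Pi\ge\operatorname{cut}(U)+\nu$.

Furthermore,
$$p_{r/2}+p_{r/2+1}=rN+\sum_v\big(\mathbf 1[k_v\ge r/2]+\mathbf 1[k_v>r/2]-k_v\big).$$
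The summand for $v$ is within $\min\{k_v,r-k_v\}$ of $2-r$ if $v\in U$, and of $0$ otherwise. Also $t_{r/2}+t_{r/2+1}=N+rN/2$. So the sum of these two entries of $p-t$ is within $\nu$ of $(r-2)(N/2-|U|)$. The bound on $\|p-t\|^2$ now follows from the Cauchy–Schwarz inequality. ∎

**Theorem 11.** *The $S$-labeling problem is NP-hard on bipartite graphs.*

*Proof.* It is NP-hard to decide whether a graph $H_0$ has a bisection that cuts at most $B_0\le|E(H_0)|$ edges [6]. Let $N=2|V(H_0)|$, $B=2B_0$ and $r=10N(B+1)$.

Form $H$ from two copies of $H_0$ by joining the two copies of each node $v$ with $r-\deg v>B$ parallel edges. A cut with at most $B$ edges separates no such pair. So $H$ has a bisection cutting at most $B$ edges exactly when $H_0$ is a yes-instance. In that case $\Gamma\le rNB+B^2/2$.

Conversely, suppose this inequality holds. As $B^2/2<rN$, Lemma 10(2) gives $\operatorname{cut}(U)+\nu\le B$. If $|U|\ne N/2$, it also gives
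$$\Gamma\ge\tfrac12(r-2-B)^2\ge0.4\,r^2>rNB+B^2/2,$$
a contradiction. So $U$ is the required bisection. ∎

The Small-Set Expansion Hypothesis states that for every $\eta>0$ there is a $\delta>0$ for which the following task is NP-hard: distinguish graphs having a set of volume $\delta$ and expansion at most $\eta$ from graphs in which all sets of volume $\delta$ have expansion at least $1-\eta$.

We use a consequence due to Raghavendra, Steurer and Tulsiani [10, Theorem 3.5 and Corollary 3.6]. In an edge-weighted graph, let $\mu(S)$ be the fraction of the total weighted degree in $S$, and let $\kappa(S)$ be the fraction of the edge weight leaving $S$. Under the hypothesis there is a constant $c>0$ such that, for arbitrarily small $\varepsilon>0$, it is NP-hard to distinguish these cases:

* **Yes:** some $S$ has $\mu(S)=1/2$ and $\kappa(S)\le2\varepsilon$.
* **No:** every $S$ with $1/10<\mu(S)<9/10$ has $\kappa(S)\ge c\sqrt\varepsilon$.

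**Theorem 12.** *Assume the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Then, for some constant $r$, the $S$-labeling problem has no polynomial-time approximation scheme on bipartite graphs of maximum degree at most $r$.*

*Proof.* We first reduce the degree by the expander replacement of [9]. Given an instance with $n_0$ nodes, sample $O(n_0/\varepsilon^2)$ edges independently in proportion to their weights, and take each sampled edge twice. By Hoeffding's inequality and a union bound, with high probability all values $\mu(S)$ and $\kappa(S)$ change by at most $\varepsilon$.

Let $H$ have one node for each end of an edge of this multigraph, $N$ nodes in total, and join the two ends of each edge. The ends at one original node form a *cloud* of even size. On each cloud, place a loopless $(r-1)$-regular multigraph in which every set $W$ of at most half of the cloud has at least $|W|$ leaving edges. Such expanders can be constructed for an even absolute constant $r\ge4$ (see [7]). Then $H$ is $r$-regular, and we apply Lemma 10 to it.

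*Yes case.* The union of the clouds of $S$ has size within $\varepsilon N$ of $N/2$ and cuts at most $3\varepsilon N/2$ edges. Moving at most $\varepsilon N$ nodes gives a bisection that cuts at most $2\varepsilon rN$ edges. Hence $\Gamma\le4\varepsilon r^2N^2$.

*No case.* Suppose that $\Gamma<6\varepsilon r^2N^2$. Lemma 10(2) gives $\operatorname{cut}(U)+\nu<6\varepsilon rN$. It also gives $\big||U|-N/2\big|\le N/4$, since otherwise $\Gamma\ge\frac12(\frac18-6\varepsilon)^2r^2N^2$, which is too large for small $\varepsilon$.

Move every cloud entirely to the side holding its majority. The number of moved nodes is at most the number of cut edges inside clouds, and each node lies on only one sampled edge. So the cut does not grow, and the size changes by less than $6\varepsilon rN$. The corresponding set $S$ satisfies
$$\kappa(S)\le(12r+1)\varepsilon,\qquad|\mu(S)-\tfrac12|\le\tfrac14+(6r+1)\varepsilon .$$
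For small $\varepsilon$ this contradicts the No case.

Thus, for a fixed small $\varepsilon$, the values of $SL^*(G)$ in the two cases are separated by at least $\varepsilon r^2N^2$. Since $SL^*(G)=O(N^2)$, an approximation scheme would distinguish them. ∎

## 6. Conclusions

On bipartite graphs, the LP-relaxation of the $S$-labeling problem minimizes the true convex objective over the convex hull of the load profiles. The relaxation is exact for caterpillars. On general bipartite graphs it loses a constant factor, which is smaller than its loss on arbitrary graphs. Together with the hardness results, this answers the questions about both classes raised in [11].

We have not determined the exact integrality gap on bipartite graphs, which lies between $4-2\sqrt2$ and $22/15$. We suspect that the lower bound is closer to the truth, because Algorithm 1 uses the same two thresholds for all loads. Further work could study (i) roundings whose thresholds depend on the load, (ii) whether semidefinite relaxations give ratios below $4-2\sqrt2$, and (iii) whether Theorem 12 holds assuming only $\mathrm P\ne\mathrm{NP}$.
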